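\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\bS}{\mathbf S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bR}{\mathbf R}
\newcommand{\pw}{\mathfrak p_\wedge}
\newcommand{\up}{\underline p}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\U}{\mathsf U}
\newcommand{\cD}{\mathcal D}

\begin{document}
\title{Distributionally Robust Q-Learning at Every Accuracy:\\ Multiscale Variance Reduction under KL Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study model-free learning in a $\gamma$-discounted robust Markov decision process with Kullback--Leibler ambiguity sets of radius $\delta$. Let $H=(1-\gamma)^{-1}$ and let $\pw$ be the smallest positive nominal probability. For $\delta<\pw/24$, Wang, Si, Blanchet and Zhou showed that variance-reduced robust Q-learning estimates the optimal $q$-function to accuracy $\epsilon$ from $\tilde O(\pw^{-3}H^4\max(1,\epsilon^{-2}))$ samples per state-action pair. Under the same hypothesis we reduce this to
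\[
\tilde O\big(H^3\epsilon^{-2}+\sqrt\delta\,H^{5/2}\epsilon^{-1}\big)\qquad\text{for every }\epsilon\in(0,H].
\]
The bound does not involve $\pw$ and has no additive burn-in cost. The algorithm also returns an $\epsilon$-optimal policy, and stores only logarithmically many $q$-tables. For $\delta\le1/H$ we remove the hypothesis and obtain $\tilde O(H^3\epsilon^{-2}+\delta^2H^4\pw^{-1}\epsilon^{-2})$ at every accuracy, where the second term is present only if $\epsilon=O(\delta H^2)$. Lower bounds for policy learning, valid for all algorithms, match the first result when $\epsilon\le\sqrt{H/\delta}$, and match the second outside a logarithmic window around $\epsilon=\delta H^2$.
\end{abstract}

\section{Introduction}

A policy trained in a simulator is often deployed in an environment that differs from it. Distributionally robust reinforcement learning (DR-RL) guards against this by maximizing the worst-case reward over a set of models near the nominal one \cite{iyengar,nilim}. The basic statistical question is how many nominal samples are needed to solve the max-min problem to a given accuracy.

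We consider the tabular problem with state space $\bS$, action space $\bA$, effective horizon $H=(1-\gamma)^{-1}$ and Kullback--Leibler (KL) balls of radius $\delta$. The sharpest known guarantees are for \emph{model-based} methods, which store an empirical transition kernel. Table \ref{tab:mb} lists them.

\begin{table}[htb]\centering
\begin{tabular}{ll}\toprule
Samples per state-action pair & Origin\\\midrule
$\tilde O(H^4\epsilon^{-2}\pw^{-1}\delta^{-2})$ & Shi and Chi \cite{shichi}\\
$\tilde O(H^4\epsilon^{-2}\pw^{-1})$ & Li, Wang and Si \cite{lws} (S-rectangular)\\
$\tilde O\big(H^3\epsilon^{-2}(1+\min\{e^{\delta/\pw},\sqrt\delta/\pw\}+\sqrt\delta H)\big)$, $\delta<1$ & Wang, Deng, Bastian and Zou \cite{wdbz}\\\bottomrule
\end{tabular}
\caption{Model-based upper bounds for KL ambiguity sets.}\label{tab:mb}
\end{table}

\subsection{Our Motivation}

We call an algorithm \emph{model-free} if it stores $\tilde O(|\bS||\bA|)$ numbers, apart from a workspace for one batch. The best horizon dependence known for such an algorithm is that of Wang, Si, Blanchet and Zhou \cite{wsbz}. When $\delta<\pw/24$, their variance-reduced DR Q-learning uses $\tilde O(\pw^{-3}H^4\max(1,\epsilon^{-2}))$ samples per pair.

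This exceeds the non-robust rate $H^3\epsilon^{-2}$ by a factor $H\pw^{-3}$. It also stops improving at $\epsilon=1$, although values range up to $H$. Such a \emph{burn-in} cost determines the smallest budget at which the guarantee says anything. Even for $\delta=0$, recentered methods long carried a burn-in of $H^3$ \cite{sidford,wainwright}. It was lowered to $H^2$ in \cite{jin} and removed only recently \cite{fullrange}.

An adversary adds two obstacles. The robust backup is nonlinear in the transition law, and a batch of fewer than $1/\pw$ samples need not even reveal its support. In addition, the worst-case law changes as the iterates change. This leads to the question:

\emph{Can a model-free algorithm learn a KL-robust MDP at the optimal rate when $\epsilon$ is as large as a constant fraction of $H$?}

\subsection{Our Contributions}

The answer is yes when $\delta\le1/H$. For larger radii satisfying the hypothesis of \cite{wsbz}, we reach the optimal rate for all $\epsilon\le\sqrt{H/\delta}$. Table \ref{tab:mf} gives the bounds.

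\begin{table}[htb]\centering
\begin{tabular}{lll}\toprule
Samples per state-action pair & Radius & Origin\\\midrule
$\tilde O(\pw^{-6}\delta^{-4}H^5\epsilon^{-2})$ & small & \cite{mlmc}\\
$\tilde O(\pw^{-3}H^4\max(1,\epsilon^{-2}))$ & $\delta<\pw/24$ & \cite{wsbz}\\\midrule
$\tilde O(H^3\epsilon^{-2}+\sqrt\delta H^{5/2}\epsilon^{-1})$ & $\delta\le\pw/24$ & Theorem \ref{thm:main}\\
$\tilde O(H^3\epsilon^{-2}+\delta^2H^4\pw^{-1}\epsilon^{-2}\mathbf 1\{\epsilon\lesssim\delta H^2\})$ & $\delta\le1/H$ & Theorem \ref{thm:ext}\\\bottomrule
\end{tabular}
\caption{Model-free upper bounds. The last two hold for every $\epsilon\in(0,H]$.}\label{tab:mf}
\end{table}

In their ranges of $\delta$, both theorems also improve on the model-based bounds of Table \ref{tab:mb}. Theorem \ref{thm:lower} supplies the lower bounds. Two ingredients address the obstacles above. The first estimates the difference of two robust backups as accurately as the difference of two means, at every batch size. The second is a variance inequality that holds for all choices of the adversary at once.

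Two questions remain open here. We do not prove that the term $\sqrt\delta H^{5/2}\epsilon^{-1}$ is necessary, and we do not treat radii above $\max(\pw/24,1/H)$.

\subsection{Literature Review}

\textbf{Tabular RL:} The minimax rate is $\tilde\Theta(|\bS||\bA|H^3\epsilon^{-2})$ \cite{azar}, and model-based methods attain it at every accuracy \cite{li}. The same rate is attained with $O(|\bS||\bA|\log(2H))$ memory in \cite{fullrange}. The case $\delta=0$ of our upper bounds is therefore known, and we claim no priority for the non-robust part of our scheme.

\textbf{Variance Reduction:} We borrow error-halving epochs and monotone one-sided estimates from \cite{sidford}, and the limit on the size of a step from \cite{jin}. Summing increments over dyadic intervals is familiar from \cite{dwork}, and nested reference points from \cite{zxg}. Our potential function is a pointwise form of the total variance argument of \cite{azar}.

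\textbf{Robust RL:} Recentered robust backups, and their analysis through bounded likelihood ratios, are due to \cite{wsbz}. Variances under worst-case kernels are used in \cite{curious,wdbz}. Other model-free methods appear in \cite{wzw,jiao}. The paper \cite{wdbz} also proves a lower bound of order $\delta H^4\epsilon^{-2}$ per pair for $\delta\ge1/H$. By Theorem \ref{thm:main}, that order cannot persist on instances with $\pw\ge24\delta$.

\section{Distributionally Robust Reinforcement Learning}

\subsection{The Robust Bellman Equation}

For a law $\mu$ on a finite set $\Omega$ and a function $v$ on $\Omega$, let $\mu[v]$ be the mean of $v$, and let $\mu_\wedge$ be the smallest positive mass of $\mu$. The \emph{span} of $v$ is $\max v-\min v$. Put
\[
\sigma_\mu(v):=\min\{Q[v]:\KL(Q\|\mu)\le\delta\},\qquad \KL(Q\|\mu)=Q[\log(Q/\mu)].
\]
Each pair $z=(s,a)$ has a nominal transition law $p_z$ on $\bS$ and a nominal reward law $\nu_z$ on a finite set $\bR$. As in \cite{wsbz}, the adversary perturbs both.

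\begin{definition}
Let $r(z):=\sigma_{\nu_z}(\mathrm{id})$ and $T_zv:=r(z)+\gamma\sigma_{p_z}(v)$. The optimal robust value $v^*$ and the robust value $v^\pi$ of a deterministic policy $\pi$ are the unique solutions of
\[
v^*(s)=\max_aT_{s,a}v^*,\qquad v^\pi(s)=T_{s,\pi(s)}v^\pi.
\]
The optimal $q$-function is $q^*(z):=T_zv^*$. A policy is \emph{$\epsilon$-optimal} if $v^\pi\ge v^*-\epsilon$. A function $v$ is a \emph{supersolution} if $v(s)\ge T_{s,a}v$ for all $(s,a)$.
\end{definition}

Each $T_z$ is monotone and satisfies $T_z(v+c)=T_zv+\gamma c$ for constants $c$. Iterating the operators gives three standard facts.
\begin{itemize}
\item[(F1)] Every supersolution satisfies $v\ge v^*$.
\item[(F2)] If $v(s)\le T_{s,\pi(s)}v+c$ for all $s$, then $v\le v^\pi+cH$.
\item[(F3)] Raising each $r(z)$ by an amount in $[0,c]$ raises $v^*$ and $v^\pi$ by amounts in $[0,cH]$.
\end{itemize}

\subsection{Dual Formulation and Sampling Model}

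For $\delta>0$, duality \cite[Theorem 1]{huhong} gives
\begin{equation}\label{eq:dual}
\sigma_\mu(v)=\sup_{\alpha>0}\big\{-\alpha\log\mu[e^{-v/\alpha}]-\alpha\delta\big\}.
\end{equation}
As in \cite{wsbz}, we assume that this one-dimensional problem can be solved when $\mu$ is an empirical law. The learner may draw independent samples from any $p_z$ or $\nu_z$.

\section{DR Q-Learning with Multiscale Variance Reduction}\label{sec:main}

Let $\pw:=\min_z\min\{(p_z)_\wedge,(\nu_z)_\wedge\}$. We work under the two assumptions of \cite{wsbz}.

\begin{assumption}[Bounded Rewards]\label{as:r}
$\bR\subset[0,1]$.
\end{assumption}
\begin{assumption}[Small Radius]\label{as:d}
$0\le\delta\le\pw/24$.
\end{assumption}

Fix an accuracy $\epsilon\in(0,H]$ and a failure probability $\eta\in(0,1)$. Set
\begin{gather*}
L=\lceil\log_2(2H)\rceil,\qquad \lambda=\frac1{128L},\qquad K=\lceil44H\rceil,\qquad l_0=\Big\lceil\log_2\frac{4H}\epsilon\Big\rceil,\\
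\iota=\log\big(12|\bS||\bA|\max(|\bS|,|\bR|)Kl_0/\eta\big).
\end{gather*}
Throughout, $c_0$ is a sufficiently large absolute constant.

\subsection{The Recentered Upper Estimate}

All sampling is done through one routine.

\begin{definition}\label{def:U}
Given a law $\mu$ on $\Omega$, functions $u,v$ and numbers $w,\tau>0$, let $D=v-u$ and $n=\lceil c_0\iota/(w\tau)\rceil$. Draw fresh samples $\xi_1,\dots,\xi_{2n}$ from $\mu$, and let $\mu_n$ be the empirical law of the first $n$. Put
\[
\hat V=\frac1{2n}\sum_{i=1}^n\big(D(\xi_{2i-1})-D(\xi_{2i})\big)^2,\qquad
\hat\Delta=\begin{cases}\mu_n[D]&\text{if }40\delta\le w\tau,\\ \sigma_{\mu_n}(v)-\sigma_{\mu_n}(u)&\text{otherwise.}\end{cases}
\]
The routine returns $\U_\mu(u,v;w,\tau):=\hat\Delta+w\hat V/2+\tau/2$. The call is \emph{accurate} if
\[
0\le\U_\mu(u,v;w,\tau)-\big(\sigma_\mu(v)-\sigma_\mu(u)\big)\le w\Var_\mu(v-u)+\tau.
\]
\end{definition}

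\begin{proposition}\label{prop:U}
Suppose that $v-u$ has span at most $1/w$, and that either $40\delta\le w\tau$ or $\delta\le\mu_\wedge/24$. Then the call is accurate with probability at least $1-6|\Omega|e^{-\iota}$.
\end{proposition}

The proof is in Appendix \ref{app:U}. A small batch can ignore the adversary, because the resulting bias is below the sampling error. A batch that is too large for this is large enough to see the whole support.

\subsection{The Multiscale Algorithm}

The algorithm runs in epochs. An epoch starts from a supersolution with error at most $b\le H$ and lowers it in steps of size $\theta$. Its parameters are
\begin{equation}\label{eq:par}
\theta=\frac b{22H},\qquad w_*=\frac{\lambda\theta}H,\qquad w_j=\frac{\lambda}{2^j\theta(1+20\delta2^j)}\quad(j\ge0).
\end{equation}
Call an integer $J\ge0$ \emph{admissible} if $2^J\le H$ and $w_J\ge w_*$. The second condition reads
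\begin{equation}\label{eq:adm}
\theta^22^J(1+20\delta2^J)\le H.
\end{equation}
Since $\theta\le1/22$, the value $J=0$ is admissible whenever $\delta\le1$. In this section $J$ is the largest admissible integer.

For a step $k$, let $k_j:=2^j\lfloor k/2^j\rfloor$. The iterate $v_{k_j}$ is the reference point at scale $j$. To select a policy we use the potential
\begin{equation}\label{eq:W}
W_k:=v_k+8w_*v_k^2+32\sum_{j=1}^J\big[w_jY_{j,k}^2+\lambda\theta(k-k_j)\big],\qquad Y_{j,k}:=2^j\theta-(v_{k_j}-v_k),
\end{equation}
where squares are entrywise.

\begin{algorithm}[ht]
\caption{One Epoch}\label{alg:epoch}
\begin{algorithmic}
\STATE \textbf{Input:} rewards $\hat r$, a function $v_0$, an error bound $b$.
\FOR{$k=0,\dots,K-1$}
\STATE If $2^J$ divides $k$, set $y_k(z)=\U_{p_z}(0,v_k;w_*,\theta)$ for all $z$ (a \emph{refresh}).
\STATE Otherwise let $j$ be the least index with $k_j\ne k$, and set $y_k(z)=y_{k_j}(z)+\U_{p_z}(v_{k_j},v_k;w_j,\theta/L)$ for all $z$ (an \emph{increment}).
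\STATE Set $q_k=\hat r+\gamma y_k$ and choose $a_k(s)\in\arg\max_aq_k(s,a)$.
\STATE If $q_k(s,a_k(s))\le v_k(s)-\theta$, set $v_{k+1}(s)=v_k(s)-\theta$ ($s$ \emph{moves}). Otherwise set $v_{k+1}(s)=v_k(s)$ ($s$ \emph{stays}).
\ENDFOR
\STATE Set $\pi(s)=a_k(s)$, where $k$ maximizes $W_k(s)+\frac34\theta k$ over the steps at which $s$ stays. If there is no such step, choose any action.
\RETURN $v_K$ and $\pi$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Multiscale Variance-Reduced DR Q-Learning}\label{alg:main}
\begin{algorithmic}
\STATE Set $\hat r(z)=\min\{1,\U_{\nu_z}(0,\mathrm{id};\frac\epsilon{8H},\frac\epsilon{8H})\}$ for all $z$, and $\hat v\equiv H$.
\FOR{$l=1,\dots,l_0$}
\STATE Let $(\hat v,\hat\pi)$ be the output of Algorithm \ref{alg:epoch} on $(\hat r,\hat v,2^{1-l}H)$.
\ENDFOR
\RETURN $\hat\pi$ and $\hat q(z)=\hat r(z)+\gamma\U_{p_z}(0,\hat v;\frac\epsilon{8H^2},\frac\epsilon8)$.
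\end{algorithmic}
\end{algorithm}

At step $k$, only the pairs $(v_{k_j},y_{k_j})$ with $j\le J$ and the running maximum that defines $\pi$ must be kept. Each batch is discarded after its call. The memory used is therefore $O(|\bS||\bA|L+|\bR|)$ numbers.

The following deterministic statement is the core of the analysis. It is proved in Appendix \ref{app:epoch}.

\begin{proposition}\label{prop:epoch}
Suppose that $\hat r=r$ takes values in $[0,1]$, that $J$ is admissible, and that either Assumption \ref{as:d} holds or $\delta\le1/H$. Let $v_0$ be a supersolution with $v_0\le\min(H,v^*+b)$. If the calls before step $k$ are accurate, then $v_k$ is a supersolution with values in $[0,H]$. If all calls are accurate, then
\[
v^*\le v_K\le v^\pi+b/2.
\]
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:r} and \ref{as:d} hold, and let $\epsilon\in(0,H]$. With probability at least $1-\eta$, the output of Algorithm \ref{alg:main} satisfies $\|\hat q-q^*\|_\infty\le\epsilon$ and $\hat\pi$ is $\epsilon$-optimal. The algorithm does not use the value of $\pw$, and draws
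\[
O\Big(\iota L^3\,|\bS||\bA|\Big(\frac{H^3}{\epsilon^2}+\frac{\sqrt\delta\,H^{5/2}}\epsilon\Big)\Big)
\]
samples.
\end{theorem}

\begin{proof}
\emph{Accuracy.} We apply Proposition \ref{prop:epoch} to the model with rewards $\hat r$, in which the constant $H$ is a supersolution. As long as all earlier calls are accurate, the next call meets the span condition of Proposition \ref{prop:U}. Indeed, an increment at scale $j$ has span at most $2^j\theta\le1/w_j$, and all iterates lie in $[0,H]$. There are at most $2|\bS||\bA|Kl_0$ calls. A union bound over the first inaccurate one shows that all are accurate with probability at least $1-\eta$.

On this event $0\le\hat r-r\le\epsilon/(4H)$. Each epoch halves the error bound, and $2^{-l_0}H\le\epsilon/4$. By (F3), in the true model,
\[
v^*\le\hat v\le v^{\hat\pi}+\epsilon/2.
\]
So $\hat\pi$ is $\epsilon$-optimal. The last call has error at most $\epsilon/4$, which gives $0\le\hat q-q^*\le\epsilon/(4H)+\epsilon/4+\epsilon/2\le\epsilon$.

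\emph{Samples.} By \eqref{eq:adm} and the maximality of $J$,
\[
\delta2^J\le\sqrt{\delta H}/\theta,\qquad 2^{-J}\le2/H+13\theta\sqrt{\delta/H}.
\]
For the second bound, note that if $2^{J+1}\le H$, then \eqref{eq:adm} fails at $J+1$, which forces $80\delta\theta^24^J>H/2$.

Fix a pair $z$ and an epoch. There are at most $2K2^{-J}$ refreshes, each using $O(\iota LH/\theta^2)$ samples. At scale $j$ there are at most $2K2^{-j}$ increments, each using $O(\iota L^22^j(1+\delta2^j))$ samples. The total is
\[
O\big(\iota LH^22^{-J}/\theta^2+\iota L^2H(L+\delta2^J)\big)=O\big(\iota L^3(H/\theta^2+\sqrt\delta H^{3/2}/\theta)\big).
\]
The step $\theta$ halves with each epoch and always exceeds $\epsilon/(88H)$, so a geometric sum gives the claim. The first and last lines of Algorithm \ref{alg:main} add $O(\iota H^2/\epsilon^2)$ samples per pair.
\end{proof}

Per pair, the bound equals $H^3\epsilon^{-2}(1+\epsilon\sqrt{\delta/H})$ up to logarithms. Under Assumption \ref{as:d}, the model-based bound of \cite{wdbz} is $H^3\epsilon^{-2}(1+\sqrt\delta H)$. Our factor is never larger, and it is at most $2$ when $\epsilon\le\sqrt{H/\delta}$. In particular, if $\pw\le24/H$, Assumption \ref{as:d} alone gives the non-robust rate at every accuracy.

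\subsection{Overview of the Analysis}

For small $\delta$, an increment over $2^j$ steps uses only $\tilde O(2^j)$ samples. Its error can be far larger than $\theta$, so the errors cannot be bounded one pair at a time. However, each error is controlled by the variance of a difference $X=v_{k_j}-v_k$ of two supersolutions, and $0\le X\le M:=2^j\theta$. Lemma \ref{lem:var} bounds this variance by the one-step drift of $(M-X)^2$, plus small terms. Adding these squares to $v_k$ gives the potential $W_k$. It nearly satisfies the Bellman inequality at every state that stays, and it decreases at every state that moves. This is enough to halve the error in $O(H)$ steps.

The worst-case laws for $v_{k_j}$ and $v_k$ differ, which adds a term of order $\delta M^2$ to the variance bound. We pay for it with the factor $1+20\delta2^j$ in \eqref{eq:par}. Long increments then become expensive, and balancing them against refreshes produces the term $\sqrt\delta H^{5/2}/\epsilon$.

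\section{Extension: Radii up to $1-\gamma$}\label{sec:ext}

We now replace Assumption \ref{as:d} by $\delta\le1/H$. This bounds the adversary's total KL budget over the effective horizon, but allows it to inflate or remove rare transitions. Suppose that a number $\up\in(0,\pw]$ is known. We make two changes to Algorithm \ref{alg:main}.

First, we take $J=\max\{0,\lfloor\log_2(2^{-14}H/L^2)\rfloor\}$. Second, we modify every call other than an increment. Such a call has $u=0$ and $0\le v\le M$, with $M=1$ for rewards and $M=H$ otherwise. It now uses $\hat\Delta=\sigma_{\mu_n}(v)$ and
\begin{equation}\label{eq:n2}
n=\Big\lceil c_0\iota\Big(\frac{L^2}{w\tau}+\frac{\delta^2M^2}{\up\,\tau^2}\mathbf 1\{8\delta M>\tau\}\Big)\Big\rceil.
\end{equation}

\begin{proposition}\label{prop:U2}
Suppose that $0\le v\le M$, $1\le M\le H$, $w\le\min(\tau,1/M)$ and $\up\le\mu_\wedge$. Then the modified call is accurate with probability at least $1-6|\Omega|e^{-\iota}$.
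\end{proposition}

The proof is in Appendix \ref{app:ext}.

\begin{theorem}\label{thm:ext}
Suppose that Assumption \ref{as:r} holds and $0\le\delta\le1/H$, and let $\epsilon\in(0,H]$. The modified algorithm has the accuracy guarantees of Theorem \ref{thm:main} and the same memory bound. It draws
\[
O\Big(\iota L^5\,|\bS||\bA|\Big(\frac{H^3}{\epsilon^2}+\frac{\delta^2H^4}{\up\,\epsilon^2}\mathbf 1\{\epsilon<704\,\delta H^2\}\Big)\Big)
\]
samples.
\end{theorem}

\begin{proof}
If $J\ge1$, then $\delta2^J\le2^{-14}L^{-2}$. Hence $J$ is admissible, and for $j\le J$,
\[
w_j\theta/L\ge1/(256L^22^J)\ge40\delta.
\]
The first alternative of Proposition \ref{prop:U} thus covers all increments, and Proposition \ref{prop:U2} covers the other calls. Accuracy follows as in Theorem \ref{thm:main}.

For each pair and epoch, the increments use $O(\iota L^3H)$ samples. There are $O(L^2)$ refreshes, each using
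\[
O\big(\iota L^3H\theta^{-2}+\iota\delta^2H^2\up^{-1}\theta^{-2}\mathbf 1\{\theta<8\delta H\}\big)
\]
samples. Now sum over epochs, using $\theta>\epsilon/(88H)$. The first and last lines of the algorithm use $O(\iota L^2H^2\epsilon^{-2}+\iota\delta^2H^2\up^{-1}\epsilon^{-2}\mathbf 1\{\epsilon<64\delta H\})$ samples per pair, which is within the bound.
\end{proof}

\section{Lower Bounds}

The next result allows adaptive sampling and unlimited memory. It is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $H\ge96$ and $|\bA|\ge2$. Suppose that an algorithm draws at most $N$ samples and, on every instance with $\pw\ge\up$, returns an $\epsilon$-optimal deterministic policy with probability at least $0.9$.
\begin{itemize}
\item[(i)] If $\up\le1/4$, $\delta\le1/96$, $|\bS|\ge67\sqrt H$ and $\epsilon\le2^{-15}H$, then
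\[
N\ge c|\bS||\bA|H^3\epsilon^{-2}.
\]
The instances used satisfy Assumption \ref{as:d}.
\item[(ii)] If $\up\le\delta\le1/H$, $|\bS|\ge2$ and $\epsilon\le\delta H^2/(200\log^2(1/\up))$, then
\[
N\ge c|\bS||\bA|\frac{\delta^2H^4}{\up\,\epsilon^2\log^4(1/\up)}.
\]
\end{itemize}
\end{theorem}

Under the conditions of (i), Theorem \ref{thm:main} is thus optimal up to logarithms for $\epsilon\le\sqrt{H/\delta}$. In Theorem \ref{thm:ext}, the second term is dominated by the first when $\up>\delta$. So that theorem is also optimal up to logarithms, except possibly for $\delta H^2/(200\log^2(1/\up))<\epsilon<704\delta H^2$.

\appendix

\section{The Empirical Robust Backup}\label{app:U}

Let $f(t)=t\log t-t+1\ge0$, so that $\KL(Q\|\mu)=\mu[f(Q/\mu)]$. We use two standard concentration bounds.

By Bernstein's inequality, the mean of $n$ i.i.d.\ variables with variance $V$ and range of length at most $M$ is within $\sqrt{2\iota V/n}+M\iota/n$ of its expectation, with probability at least $1-2e^{-\iota}$.

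By the multiplicative Chernoff bound, if $\rho:=\sqrt{3\iota/(n\mu_\wedge)}\le1$, then
\begin{equation}\label{eq:chern}
|\mu_n-\mu|\le\rho\mu\quad\text{entrywise, with probability at least }1-2|\Omega|e^{-\iota}.
\end{equation}

\subsection{Basic Properties of KL Balls}

\begin{lemma}\label{lem:ball}
Let $\KL(Q\|\mu)\le\delta$ and let $X$ have span at most $M$.
\begin{itemize}
\item[(a)] $|Q[X]-\mu[X]|\le\sqrt{2\delta\Var_\mu X}+\delta M$.
\item[(b)] For $g\ge0$, $\mu[g]\le2Q[g]+2\delta\max g$, and the same holds with $\mu$ and $Q$ exchanged. In particular, $\Var_\mu X\le2\Var_QX+2\delta M^2$.
\item[(c)] If $\delta\le\mu_\wedge/10$, then $1/2<Q/\mu<3/2$ on the support of $\mu$. In particular, $\Var_\mu X\le2\Var_QX$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $V=\Var_\mu X$ and $0<t<1/M$. The Donsker--Varadhan inequality and the Taylor series of the exponential give
\[
t(Q[X]-\mu[X])\le\delta+\log\mu[e^{t(X-\mu[X])}]\le\delta+\frac{t^2V}{2(1-tM)}.
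\]
With $1/t=M+x$, this reads $Q[X]-\mu[X]\le\delta M+\delta x+V/(2x)$. Minimize over $x>0$, and repeat for $-X$.

(b) Use $\mu\le2Q+2(\sqrt\mu-\sqrt Q)^2$, its mirror image, and $\sum(\sqrt\mu-\sqrt Q)^2\le\KL(Q\|\mu)$. For the variance take $g=(X-Q[X])^2$.

(c) We have $f(Q/\mu)\le\delta/\mu_\wedge\le1/10$ pointwise, while $f>1/10$ outside $(1/2,3/2)$.
\end{proof}

\subsection{Stability of Differences}

\begin{lemma}\label{lem:stab}
Let $\delta\le\mu_\wedge/24$, and let $\tilde\mu$ be a law with $|\tilde\mu-\mu|\le\rho\mu$, where $\rho\le1/2$. For all $u,v$, with $D=v-u$,
\[
\big|\sigma_{\tilde\mu}(v)-\sigma_{\tilde\mu}(u)-\sigma_\mu(v)+\sigma_\mu(u)-(\tilde\mu-\mu)[D]\big|\le138\,\rho\sqrt{\delta\Var_\mu D}.
\]
\end{lemma}

\begin{proof}
Restrict to the common support of $\mu$ and $\tilde\mu$. The claim is trivial if $\delta=0$ or $D$ is constant, so assume otherwise. Write $\|\cdot\|$ for the norm of $L^2(\mu)$, and put $F(x)=f(1+x)$. On $[-1/2,1/2]$ we have $2/3\le F''\le2$, hence $x^2/3\le F(x)\le x^2$.

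Fix a nonconstant function $h$. Let $Q=(1+x)\mu$ and $\tilde Q=(1+\tilde x)\tilde\mu$ attain $\sigma_\mu(h)$ and $\sigma_{\tilde\mu}(h)$. By Lemma \ref{lem:ball}(c), $|x|,|\tilde x|<1/2$, so the nonnegativity constraints are slack. Since $h$ is nonconstant, the multiplier of each KL constraint is positive. Therefore
\[
\mu[x]=\tilde\mu[\tilde x]=0,\qquad\mu[F(x)]=\tilde\mu[F(\tilde x)]=\delta,
\]
and both $g:=F'(x)$ and $\tilde g:=F'(\tilde x)$ are strictly decreasing affine functions of $h$. Hence $\tilde g=\beta g+\kappa$ for constants $\beta>0$ and $\kappa$.

Put $\zeta=\tilde x-x$ and $E=\mu[F(\tilde x)]-\delta$. Since $\mu\le2\tilde\mu$, we have $\mu[F(\tilde x)]\le2\delta$. It follows that
\[
\delta\le\|x\|^2\le3\delta,\qquad\|\tilde x\|\le3\sqrt\delta,\qquad|E|\le2\rho\delta,\qquad|\mu[\zeta]|=|(\mu-\tilde\mu)[\tilde x]|\le3\rho\sqrt\delta.
\]
Strong convexity of $F$ gives $E\ge\mu[g\zeta]+\|\zeta\|^2/3$ and $-E\ge-\mu[\tilde g\zeta]+\|\zeta\|^2/3$. Adding $\beta$ times the first inequality to the second yields
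\begin{equation}\label{eq:zeta}
\|\zeta\|^2/3\le|\beta-1||E|+|\kappa||\mu[\zeta]|.
\end{equation}

Next, $\|(\beta-1)g+\kappa\|=\|\tilde g-g\|\le2\|\zeta\|$. Writing a variance as half the mean squared difference of two independent copies shows that $\Var_\mu g\ge\frac49\Var_\mu x\ge\frac49\delta$. So $|\beta-1|\le3\|\zeta\|/\sqrt\delta$. Since $\|g\|\le2\sqrt{3\delta}$, also $|\kappa|\le13\|\zeta\|$. Inserting these bounds in \eqref{eq:zeta} gives $\|\zeta\|\le135\rho\sqrt\delta$.

The signed measure $(\tilde Q-\tilde\mu)-(Q-\mu)=\zeta\mu+\tilde x(\tilde\mu-\mu)$ has total mass zero. Applying it to $D-\mu[D]$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:pt}
\big|(\tilde Q-Q)[D]-(\tilde\mu-\mu)[D]\big|\le138\rho\sqrt{\delta\Var_\mu D}.
\end{equation}

Finally take $h=u+tD$, which is nonconstant for all but at most one $t\in[0,1]$. The function $t\mapsto\sigma_\mu(u+tD)$ is concave and Lipschitz, and its derivative is $Q[D]$ wherever it exists. The same holds for $\tilde\mu$. Integrating \eqref{eq:pt} over $t$ proves the lemma.
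\end{proof}

\subsection{Proof of Proposition \ref{prop:U}}

Let $V=\Var_\mu D$ and $\Delta=\sigma_\mu(v)-\sigma_\mu(u)$. Recall that $\iota/n\le w\tau/c_0$.

The estimate $\hat V$ is the mean of $n$ i.i.d.\ variables in $[0,1/(2w^2)]$ with expectation $V$, hence with variance at most $V/(2w^2)$. By Bernstein's inequality, $|\hat V-V|\le V/2+\iota/(w^2n)$, so
\begin{equation}\label{eq:Vhat}
\tfrac w2|\hat V-V|\le\tfrac w4V+\tfrac\tau4.
\end{equation}
The call is therefore accurate as soon as
\begin{equation}\label{eq:goal}
|\hat\Delta-\Delta|\le\tfrac w4V+\tfrac\tau4.
\end{equation}
Bernstein's inequality also gives $|(\mu_n-\mu)[D]|\le\sqrt{2\iota V/n}+\iota/(wn)\le wV/8+\tau/8$. It remains to bound the nonlinear part of the error by $wV/8+\tau/8$.

Suppose that $40\delta\le w\tau$. If $Q_u$ and $Q_v$ attain $\sigma_\mu(u)$ and $\sigma_\mu(v)$, then $Q_v[D]\le\Delta\le Q_u[D]$. Lemma \ref{lem:ball}(a) gives
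\[
|\Delta-\mu[D]|\le\sqrt{2\delta V}+\delta/w\le wV/8+5\delta/w\le wV/8+\tau/8.
\]

Otherwise $w\tau<40\delta$ and $\delta\le\mu_\wedge/24$, so $n\mu_\wedge\ge c_0\iota/2$. Then \eqref{eq:chern} applies with $\rho\le1/2$ and $\rho\sqrt\delta\le\sqrt{\iota/(8n)}$. Lemma \ref{lem:stab} gives
\[
|\hat\Delta-\Delta-(\mu_n-\mu)[D]|\le49\sqrt{\iota V/n}\le wV/8+\tau/8.
\]

In both cases \eqref{eq:goal} holds. The total failure probability is at most $(4+2|\Omega|)e^{-\iota}$.\qed

\section{Proofs for the Analysis of the Algorithm}\label{app:epoch}

\subsection{Variance Inequalities for Supersolutions}

Fix $z=(s,a)$ and any law $Q$ with $\KL(Q\|p_z)\le\delta$. Write $\sigma=\sigma_{p_z}$ and $\Var=\Var_{p_z}$, and for a function $\Phi$ put
\[
\cD\Phi:=\gamma Q[\Phi]-\Phi(s).
\]

\begin{lemma}\label{lem:var}
Let $v$ be a supersolution with values in $[0,H]$, and let $g=v(s)-T_zv\ge0$.
\begin{itemize}
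\item[(a)] If Assumption \ref{as:d} holds or $\delta\le1/H$, then $\gamma\Var\,v\le2\cD(v^2)+4Hg+6H$.
\item[(b)] Let $u$ be a supersolution such that $X=u-v$ has values in $[0,M]$, and let $Y=M-X$. Then
\[
\gamma\Var X\le4\cD(Y^2)+8Mg+8M^2(1/H+20\delta).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $0\le\Phi\le B$ and $\Phi(s)\le\gamma Q[\Phi]+c$ with $c\ge0$. Then $\Phi(s)^2-(\gamma Q[\Phi])^2\le2Bc$, and so
\begin{equation}\label{eq:basic}
\gamma\Var_Q\Phi\le\gamma Q[\Phi^2]-(\gamma Q[\Phi])^2\le\cD(\Phi^2)+2Bc.
\end{equation}

(a) We have $v(s)\le\gamma Q[v]+1+g$. Under either hypothesis, Lemma \ref{lem:ball} gives $\Var\,v\le2\Var_Qv+2H$. Now apply \eqref{eq:basic}.

(b) Let $V=\Var X$ and let $Q_u$ attain $\sigma(u)$. Since $u$ is a supersolution,
\[
X(s)\ge\gamma(\sigma(u)-\sigma(v))-g\ge\gamma Q_u[X]-g.
\]
Applying Lemma \ref{lem:ball}(a) to $Q_u$ and to $Q$ gives $Q_u[X]\ge Q[X]-2\sqrt{2\delta V}-2\delta M$. Hence
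\[
Y(s)\le\gamma Q[Y]+M/H+g+2\gamma\sqrt{2\delta V}+2\delta M.
\]
By Lemma \ref{lem:ball}(b) and \eqref{eq:basic},
\[
\gamma V\le2\cD(Y^2)+4Mg+4M^2/H+8\gamma M\sqrt{2\delta V}+10\delta M^2.
\]
Use $8M\sqrt{2\delta V}\le V/2+64\delta M^2$ and rearrange.
\end{proof}

\subsection{Proof of Proposition \ref{prop:epoch}}

Write $M_j=2^j\theta$ and $X_j=v_{k_j}-v_k$. Then $X_0=0$, $0\le X_j\le M_j$ and $Y_{j,k}=M_j-X_j$. Note that $w_jM_j\le\lambda$ and $32\lambda J\le1/4$.

\textbf{Step 1: The iterates are supersolutions.} For each $j\in\{1,\dots,J\}$, either $k_{j-1}=k_j$, or $y_{k_{j-1}}$ was obtained from $y_{k_j}$ by an increment with weight $w_j$. The table $y_{k_J}$ comes from a refresh. If the calls up to step $k$ are accurate, then for every $z$,
\begin{align}
0\le y_k(z)-\sigma(v_k)&\le w_*\Var\,v_{k_J}+\theta+\sum_{j=1}^J\big[w_j\Var(X_j-X_{j-1})+\theta/L\big]\notag\\
&\le2w_*\Var\,v_k+4\sum_{j=1}^Jw_j\Var X_j+2\theta.\label{eq:bonus}
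\end{align}
The second line uses $\Var(\Phi\pm\Phi')\le2\Var\,\Phi+2\Var\,\Phi'$ and $w_1\ge\dots\ge w_J\ge w_*$.

In particular, $q_k(z)\ge T_zv_k$. If $v_k$ is a supersolution, then whether $s$ moves or stays,
\[
v_{k+1}(s)\ge T_{s,a}v_k\ge T_{s,a}v_{k+1}\qquad\text{for all }a.
\]
So $v_{k+1}$ is a supersolution, and $0\le v^*\le v_{k+1}\le H$ by (F1). This proves the first claim. From now on, all calls are accurate.

\textbf{Step 2: States that stay.} Suppose that $s$ stays at step $k$, and let $z=(s,a_k(s))$. We show that
\begin{equation}\label{eq:stay}
W_k(s)\le T_zW_k+9\theta.
\end{equation}
Let $g=v_k(s)-T_zv_k$. Since $s$ stays, $g\le\theta+\gamma(y_k(z)-\sigma(v_k))$. Fix any $Q$ with $\KL(Q\|p_z)\le\delta$, and put
\[
\Psi=4w_*v_k^2+16\sum_{j=1}^Jw_jY_{j,k}^2.
\]
Combining \eqref{eq:bonus} with Lemma \ref{lem:var},
\[
g\le3\theta+\cD\Psi+\Big(8w_*H+32\sum_jw_jM_j\Big)g+12w_*H+32\sum_jw_jM_j^2\Big(\frac1H+20\delta\Big).
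\]
The coefficient of $g$ is at most $8\lambda\theta+1/4\le1/2$. Since $2^j\le H$, we have $w_jM_j^2(1/H+20\delta)\le\lambda\theta$. So the last two terms sum to at most $12\lambda\theta+\theta/4\le\theta$. Therefore
\[
g\le8\theta+2\cD\Psi.
\]
By \eqref{eq:W}, $W_k=v_k+2\Psi+c_k$, where the constant $c_k=32\lambda\theta\sum_j(k-k_j)$ lies in $[0,\theta H]$. Using $v_k(s)\le g+r(z)+\gamma Q[v_k]$, we get
\[
W_k(s)\le r(z)+\gamma Q[W_k]+8\theta+c_k/H.
\]
Minimizing over $Q$ proves \eqref{eq:stay}.

\textbf{Step 3: The change in the potential.} Consider the $j$th bracket in \eqref{eq:W} as $k$ increases by one.
\begin{itemize}
\item If $2^j$ does not divide $k+1$, then $0\le Y_{j,k+1}\le Y_{j,k}$.
\item If $2^j$ divides $k+1$, then the old bracket is at least $\lambda\theta(2^j-1)$, and the new one is $w_jM_j^2\le\lambda\theta2^j$.
\end{itemize}
In both cases the bracket grows by at most $\lambda\theta$. The term $v_k^2$ does not grow. Hence $W_{k+1}-W_k\le v_{k+1}-v_k+\theta/4$.

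Define $G_k=W_k-\frac34\theta(K-k)$ for $0\le k\le K$. Then
\begin{equation}\label{eq:G}
G_{k+1}(s)\le G_k(s)\ \text{ if $s$ moves},\qquad G_{k+1}(s)\le G_k(s)+\theta\ \text{ if $s$ stays}.
\end{equation}
Also $W_0\le v_0+72\lambda\theta H\le v_0+\theta H$ and $\theta K\ge2b$. It follows that
\begin{equation}\label{eq:G0}
G_0\le v^*+b+b/22-3b/2<v^*\le v_K\le G_K.
\end{equation}

\textbf{Step 4: The policy.} By \eqref{eq:G} and \eqref{eq:G0}, every state stays at least once. Let $Z(s)$ be the maximum of $G_k(s)$ over the steps at which $s$ stays. Induction on $k$ in \eqref{eq:G} gives $G_k\le\max(G_0,Z+\theta)$. Taking $k=K$ and using $G_0<G_K$, we find $G_0<G_K\le Z+\theta$. Hence
\[
G_k\le Z+\theta\qquad\text{for all }k.
\]
The algorithm takes $\pi(s)=a_k(s)$ at a step $k$ with $G_k(s)=Z(s)$. Subtracting a nonnegative constant from $W_k$ preserves \eqref{eq:stay}, so
\[
Z(s)\le T_{s,\pi(s)}G_k+9\theta\le T_{s,\pi(s)}Z+10\theta.
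\]
By (F2), $Z\le v^\pi+10\theta H$. Finally, $v_K\le G_K\le Z+\theta\le v^\pi+11\theta H=v^\pi+b/2$.\qed

\section{Proofs for the Extension}\label{app:ext}

\subsection{Sensitivity to Rare Transitions}

Fix $v$ with values in $[0,M]$. For laws $\mu$ and $\tilde\mu$, let
\[
\omega=\int_0^M|\mu(v\le x)-\tilde\mu(v\le x)|\,dx.
\]
Integration by parts gives $|(\tilde\mu-\mu)[\varphi(v)]|\le\omega$ for every $1$-Lipschitz $\varphi$.

\begin{lemma}\label{lem:rare}
We have $\sigma_\mu(v)-\sigma_{\tilde\mu}(v)\le e\omega+\delta M$. If $\tilde\mu\le(1+\rho)\mu$, then also $\sigma_\mu(v)-\sigma_{\tilde\mu}(v)\le e\omega+\rho\delta M$.
\end{lemma}

\begin{proof}
The case $\delta=0$ is immediate, so let $\delta>0$. Let $h_\mu(\alpha)$ be the objective in \eqref{eq:dual}, and put $\ell_\alpha=e^{-v/\alpha}/\mu[e^{-v/\alpha}]$. Then $h_\mu$ is concave, with $h_\mu'(\alpha)=\mu[f(\ell_\alpha)]-\delta$. Moreover,
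\[
h_\mu(\alpha)-h_{\tilde\mu}(\alpha)=\alpha\log\tilde\mu[\ell_\alpha]\le\alpha(\tilde\mu-\mu)[\ell_\alpha]\le e\omega+\alpha(\tilde\mu-\mu)[(\ell_\alpha-e)_+],
\]
because $\alpha\min(\ell_\alpha,e)$ is an $e$-Lipschitz function of $v$. For $\alpha\ge M$ we have $\ell_\alpha\le e$, so the last term vanishes.

For $\alpha<M$, the bound $h_\mu'\ge-\delta$ gives $h_\mu(\alpha)\le h_\mu(M)+\delta M$. This proves the first claim.

For the second, note that $h_\mu$ is concave and tends to $-\infty$. Its supremum may therefore be restricted to those $\alpha$ with $h_\mu'(\alpha)\le0$, that is, with $\mu[f(\ell_\alpha)]\le\delta$. Since $(t-e)_+\le f(t)$, the last term above is at most $\rho\delta M$ for every such $\alpha<M$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:U2}}

Let $V=\Var_\mu v$. The bound \eqref{eq:Vhat} holds as before, so it suffices to prove \eqref{eq:goal}. We use Lemma \ref{lem:rare} in both directions, for the laws $\mu$ and $\mu_n$.

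Let $\Gamma(x)=\mu(v\le x)\mu(v>x)$. By Chebyshev's inequality, $\Gamma(x)\le\min\{1/4,V/(x-\mu[v])^2\}$. Hence
\[
\int_0^M\sqrt{\Gamma(x)}\,dx\le1+2\sqrt V\log M\le1+2L\sqrt V.
\]
Apply Bernstein's inequality to each of the at most $|\Omega|$ nonempty sets $\{v\le x\}$. With probability at least $1-2|\Omega|e^{-\iota}$,
\[
\omega\le\sqrt{2\iota/n}\,(1+2L\sqrt V)+M\iota/n.
\]
Since $\iota/n\le w\tau/(c_0L^2)$ and $w\le\min(\tau,1/M)$, this gives $e\omega\le wV/4+\tau/8$.

If $8\delta M\le\tau$, the first claim of Lemma \ref{lem:rare} now yields \eqref{eq:goal}. Otherwise, by \eqref{eq:n2}, the bound \eqref{eq:chern} applies with
\[
\rho\le\sqrt{3/c_0}\,\frac\tau{\delta M}\le\frac12.
\]
Each of $\mu$ and $\mu_n$ is then at most $1+2\rho$ times the other, and $2\rho\delta M\le\tau/8$. The second claim of Lemma \ref{lem:rare} yields \eqref{eq:goal}. The total failure probability is at most $(2+4|\Omega|)e^{-\iota}$.\qed

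\section{Proofs of the Lower Bounds}\label{app:lower}

Write $\kl(q\|u)$ for the KL divergence between Bernoulli laws. It is at most $(q-u)^2/(u(1-u))$. All rewards below are deterministic.

\subsection{A Testing Lemma}

\begin{lemma}\label{lem:test}
Suppose that each of $S'$ decision states has one good action, chosen uniformly and independently. Suppose that at each decision state $x$, the good action has transition law $\mu_{x,1}$ and the others have law $\mu_{x,0}$, with $\KL(\mu_{x,0}\|\mu_{x,1})\le\kappa$. Let the rest of the instance be fixed. If $N\le S'|\bA|/(4000\kappa)$, then an algorithm with $N$ samples names the good action at $3S'/4$ or more states with probability at most $0.8$.
\end{lemma}

\begin{proof}
Fix $x$, and stop the algorithm if it is about to exceed $n_0=20N/S'$ samples at $x$. Let $P_a$ be the law of the stopped run when $a$ is good at $x$, and let $P_0$ be its law when no action at $x$ is good. Let $E_a$ be the event that the run is not stopped and names $a$ at $x$.

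By the chain rule, $\sum_a\KL(P_0\|P_a)\le\kappa n_0$. Pinsker's and Jensen's inequalities give
\[
\frac1{|\bA|}\sum_aP_a(E_a)\le\frac1{|\bA|}+\sqrt{\frac{\kappa n_0}{2|\bA|}}\le0.55.
\]
In any run, at most $S'/20$ states receive more than $n_0$ samples. So the expected fraction of correct states is at most $0.6$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(i)}

\textbf{The instance.} Let $m=\lceil64\sqrt H\rceil+1\le66\sqrt H$ and $t=600\epsilon H^{-3/2}$. Then $t\sqrt{2H}\le1/32$. Form as many disjoint chains $\{0,\dots,m\}$ as fit in $\bS$, and make the remaining states absorbing with reward $0$. Position $x$ of a chain has reward $x/m$, and the endpoints are absorbing. The interior positions are the decision states, so $S'\ge|\bS|/4$.

Let $\phi(q)=\max\{u:\kl(q\|u)\le\delta\}$. From an interior position $x$, a bad action leads to $x+1$ with probability $u_0=\phi(1/2)$, and the good action does so with probability $u_1=\phi(1/2+t)$. Otherwise the next state is $x-1$. The smallest upward probabilities available to the adversary are then $1/2$ and $1/2+t$.

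By joint convexity of $\kl$, the function $\phi$ is concave, with $\phi(0)\ge0$ and $\phi\le\phi(1)=1$. Hence $0\le u_1-u_0\le2t$. By Pinsker's inequality, $u_0,u_1\in[1/2,3/4]$. So $\pw\ge1/4$, Assumption \ref{as:d} holds, and $\kl(u_0\|u_1)\le22t^2$.

\textbf{The values.} Let $\bar v^\pi$ and $P^\pi_x$ be the value and the path law when the upward probabilities are $1/2$ and $1/2+t$. Clearly $v^\pi\le\bar v^\pi$. Equality holds for the policy that is good everywhere. Indeed, its robust value iterates started from $0$ are nondecreasing along each chain, so the adversary always chooses the smallest upward probability.

Let $\tau$ be an independent time with $P(\tau=i)=(1-\gamma)\gamma^i$. The walk has drift $2t$ where $\pi$ is good, and no drift elsewhere. Summing the expected positions gives
\[
\bar v^\pi(x)=\frac{Hx}m+\frac{2t\gamma H^2}m\,P_x^\pi(\text{$x_\tau$ is interior and $\pi$ is good at $x_\tau$}).
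\]
Let $P^0_x$ be the law of the symmetric walk. Up to time $\tau$, the divergence of $P^\pi_x$ from $P^0_x$ is at most $4t^2H$. Their total variation distance is thus at most $t\sqrt{2H}\le1/32$. If $B$ is the set of interior positions in the chain of $x$ at which $\pi$ is bad, then
\begin{equation}\label{eq:gap}
v^*(x)-v^\pi(x)\ge\frac{2t\gamma H^2}m\Big(P_x^0(x_\tau\in B)-\frac1{16}\Big).
\end{equation}

\textbf{Counting bad states.} The kernel of the symmetric walk is symmetric on the interior. Summing over interior $x$ and $y$,
\[
\sum_xP_x^0(x_\tau\in B)\ge|B|-\sum_yP_y^0(\text{absorbed by time }\tau)\ge|B|-4\sqrt H.
\]
For the last step, the sum over $y$ is at most twice the expected maximum of a simple random walk up to time $\tau$. By Doob's inequality, that expectation is at most $2\sqrt H$.

Suppose that $\pi$ is bad at a quarter or more of the decision states. Then $|B|\ge(m-1)/4$ in some chain. Since $4\sqrt H\le(m-1)/16$, some $x$ has $P_x^0(x_\tau\in B)\ge3/16$. By \eqref{eq:gap}, its loss is at least $tH^{3/2}/528>\epsilon$.

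An $\epsilon$-optimal policy is therefore good at more than $3S'/4$ states. Lemma \ref{lem:test} with $\kappa=22t^2$ proves the claim.\qed

\subsection{Proof of Theorem \ref{thm:lower}(ii)}

Let $\Lambda=\log(1/\up)$ and $t=200\epsilon\Lambda^2/(\delta H^2)\le1$. One state is absorbing with reward $0$. Every other state is a decision state with reward $1$. There, the good action leads to the absorbing state with probability $\up$, and a bad action does so with probability $(1+t)\up$. Otherwise the state does not change. Then $\pw=\up$, and we may take $\kappa=2t^2\up$.

An action with nominal exit probability $u\in[\up,2\up]$ has robust value
\[
\frac1{1-\gamma+\gamma\psi(u)},\qquad\psi(u)=\max\{q:\kl(q\|u)\le\delta\}.
\]
Lemma \ref{lem:ball}(b) gives $\psi(u)\le2u+2\delta\le6\delta\le1/2$, so the constraint is active. At $q=\psi(u)$, put
\[
d=\partial_q\kl(q\|u)=\log\frac{q(1-u)}{u(1-q)}\in(0,\Lambda].
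\]
Convexity in $q$ gives $\delta\le(q-u)d$. Implicit differentiation then yields
\[
\psi'(u)=\frac{q-u}{u(1-u)d}\ge\frac\delta{u\Lambda^2}.
\]
Hence $\psi((1+t)\up)-\psi(\up)\ge t\delta/(2\Lambda^2)$. Since $1-\gamma+\gamma\psi(u)\le7/H$ and $\gamma\ge1/2$, a bad action loses at least $t\delta H^2/(196\Lambda^2)>\epsilon$.

An $\epsilon$-optimal policy is thus good at every decision state, and Lemma \ref{lem:test} proves the claim.\qed

\end{document}
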